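\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{algorithm,algorithmic}

\newcommand{\N}{\mathcal{G}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\Types}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Approximate Set Consensus in $k$-Rooted Dynamic Networks: Asymptotically $k^2$ Clusters in the Worst Case}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Set Consensus in Dynamic Networks}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Distributed algorithms}
\keywords{approximate agreement, set agreement, dynamic networks, message adversaries, Euler class}
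\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
A dynamic network is $k$-rooted if each of its communication graphs has at most $k$ source components.
Függer and Nowak showed that averaging in such a network drives the process values onto a $(k-1)$-dimensional affine subspace.
We ask whether processes can instead agree on a bounded number of \emph{points}: they must decide vectors in the convex hull of the inputs that form at most $m$ clusters of diameter at most $\varepsilon$.

We show that $k^2-k+1$ clusters suffice, for every number of processes, every dimension, and every $\varepsilon>0$.
For prime $k$, no deterministic algorithm guarantees fewer than $k^2-k$ clusters against all $k$-rooted graphs, for a suitably large number of processes and dimension and a suitably small $\varepsilon$.
The optimal worst-case number of clusters is thus known up to an additive~$1$ for prime~$k$, and is $(1-o(1))k^2$ in general.
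For $k=2$ it is exactly~$3$.
The algorithm rounds the outcome of subspace consensus, and the lower bound comes from the divisibility of an Euler class.
\end{abstract}

\section{Introduction}

Consensus is unsolvable in many distributed systems, and two relaxations of it have become standard.
Approximate consensus~\cite{DLPSW86,MHVG15} allows decisions to differ by a small amount, which helps against uncertainty about who has heard what.
Set agreement~\cite{Cha93} allows several distinct decisions, which is necessary if the network can fall apart.
A dynamic network can pose both difficulties at once.

We consider processes that communicate in rounds, with the directed communication graph of each round chosen from a fixed set by an oblivious message adversary~\cite{SW89,CS09}.
Charron-Bost, Függer, and Nowak~\cite{CBFN15} proved that approximate consensus is solvable precisely if all graphs are rooted.
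The speed of convergence in that case has been studied in detail~\cite{CBFN16,FN18,FNS21}, recently by Berber Aab, Melnyk, and Schmid~\cite{BMS26}.

Függer and Nowak~\cite{FN26} investigated what remains of agreement if the graphs are only \emph{$k$-rooted}, i.e., have up to $k$ source components.
They proved that these are exactly the adversaries in which the values can be made to converge onto an affine subspace of dimension $k-1$, for inputs of dimension at least~$k$.
Inside that subspace, however, the $n$ processes may keep $n$ values that are well apart.
This is not enough if, say, robots have to assemble at a few meeting points.

Set agreement would give a bounded number of values, but it is out of reach.
Even the $1$-rooted graphs include those of iterated immediate snapshots, where $n$ processes cannot reduce $n$ values to $n-1$~\cite{BG93,HS99,SZ00}.
Positive results for set agreement in dynamic networks rely on further assumptions, such as a stable skeleton~\cite{BRS11}, source components that remain stable for some time~\cite{BRSSW18}, or prescribed subgraphs~\cite{SC20}.
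Recent characterizations of approximate agreement on general spaces~\cite{AR26,RV26} concern crash-prone systems in which ordinary approximate consensus is already solvable.

This leaves a basic question.
In a $k$-rooted network, can the processes decide values that are close to a bounded number of points, and how many points are needed?
A partition into $k$ parts shows that $k$ points are necessary.
One point suffices for $k=1$, and $k$ points span a subspace of exactly the dimension found in~\cite{FN26}, so $k$ is the natural guess.
We are not aware of an earlier upper bound that depends on $k$ alone, for any $k\geq2$.

\paragraph*{Results and outline}

In \emph{$(m,\varepsilon)$-set consensus}, processes start with vectors in $\IR^d$ and decide vectors in their convex hull.
The decisions must form at most $m$ clusters of diameter at most~$\varepsilon$.
Let $m^*(k)$ be the least $m$ for which the problem is deterministically solvable in the adversary of all $k$-rooted graphs, for all $n$, $d$, and $\varepsilon>0$.
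We show that $m^*(k)$ is finite and that the natural guess is wrong for every $k\geq 2$.
More precisely,
\[
	p(p-1)\;\leq\; m^*(k)\;\leq\; k(k-1)+1
	\qquad\text{for every prime } p\leq k\enspace.
\]
The bounds differ by one if $k$ is prime, and they give $m^*(k)=(1-o(1))k^2$ in general.
We also show $m^*(2)=3$.

The upper bound carries over to asynchronous message passing without a correct majority.
For example, if fewer than two thirds of the processes crash, then three clusters suffice.
Exact set agreement with $f$ crashes needs $f+1$ values~\cite{BG93,HS99,SZ00}.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:problem} defines the problem and gives an elementary proof that two roots force three clusters, already with six processes and scalar inputs.
Section~\ref{sec:algo} presents the algorithm.
It first runs subspace consensus on the standard basis of $\IR^n$.
The knowledge of a process can then be measured by a rank between $1$ and~$k$, and so can grow only $k-1$ times.
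A process decides when its rank fails to grow.

Section~\ref{sec:analysis} contains the two main proofs.
Section~\ref{sec:upper} shows that each rank below $k$ accounts for at most $k$ clusters and that rank $k$ accounts for one.
Section~\ref{sec:lower} shows that, for prime~$k$, every algorithm has to pay this price of $k-1$ times $k$ clusters.
The adversary places its roots at the vertices of a regular $k$-gon and passes through $k-1$ such polygons.
These executions form a sphere bundle over a complex projective space, and its cohomology implies that $k^{k-1}$ divides~$m!$.
Section~\ref{sec:conclusion} lists what remains open.

\section{Computational Model}\label{sec:model}

We use the model of~\cite{FN26}.
The set of processes is $[n]=\{1,\dots,n\}$.
Processes are deterministic and know their own identifier and the parameters of the problem.
Communication in round $t\geq1$ is described by a directed graph $G_t$ on $[n]$ with all self-loops.
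Process~$i$ \emph{hears} its in-neighbors $\In_i(t)$, and its state after round $t$ is a function of their identities and their states after round $t-1$.
Message sizes and local computation are unrestricted.

The product $G\circ G'$ has an edge $(i,j)$ if $(i,h)$ is an edge of $G$ and $(h,j)$ is an edge of $G'$ for some~$h$.
Process $j$ has \emph{heard of} process $i$ by round $t$ if $(i,j)$ is an edge of $G_1\circ\dots\circ G_t$.

\paragraph*{Message adversaries}

An \emph{oblivious message adversary} is a non-empty set $\N$ of communication graphs.
Its executions are those with $G_t\in\N$ for all~$t$.
A graph is \emph{$k$-rooted} if all processes can be reached by paths that start in some set of at most $k$ processes.
It is \emph{$k$-broadcastable} if some set of at most $k$ processes, called a \emph{broadcasting set}, meets every in-neighborhood.
The second property implies the first.
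We apply both terms to an adversary if they hold for each of its graphs.

\paragraph*{From rooted to broadcastable graphs}

By relaying messages, processes can simulate one round whose graph is the product of several consecutive graphs.
The following result of El-Hayek, Henzinger, and Schmid, in the form used in~\cite{FN26}, therefore lets us design our algorithm for $k$-broadcastable adversaries.

\begin{theorem}[\cite{EHS23}]\label{thm:relay}
	If $G_1,\dots,G_t$ are $k$-rooted and $t\geq\frac{\pi^2+6}{6}n+1$, then $G_1\circ\dots\circ G_t$ is $k$-broadcastable.
\end{theorem}

\section{Approximate Set Consensus}\label{sec:problem}

We write $\lVert\cdot\rVert$ for the Euclidean norm, $\conv$ for the convex hull, and $\dist(A,B)$ for the infimum of $\lVert a-b\rVert$ over $a\in A$ and $b\in B$.
The distance to the empty set is~$\infty$.
A set is \emph{$(m,\varepsilon)$-clustered} if it is a union of at most $m$ sets of diameter at most~$\varepsilon$.

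In the \emph{$(m,\varepsilon)$-set consensus problem}, process $i$ has an input $x_i\in\IR^d$, and the set of inputs has diameter at most~$1$.
Every execution must satisfy:
\begin{description}
	\item[(Termination)] Every process $i$ eventually and irrevocably decides a vector $y_i\in\IR^d$.
	\item[(Cluster Agreement)] The set of decisions is $(m,\varepsilon)$-clustered.
	\item[(Validity)] Every decision lies in $\conv\{x_1,\dots,x_n\}$.
\end{description}
The case $m=1$ is approximate consensus.
We record two standard facts.

\begin{lemma}\label{lem:basic}
	Consider an algorithm that solves $(m,\varepsilon)$-set consensus in an oblivious message adversary.
	\begin{enumerate}
		\item For fixed inputs there is a $T\geq1$ such that all processes decide by round $T$ in all executions.
		\item The decision of a process lies in the convex hull of the inputs of the processes it has heard of when it decides.
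	\end{enumerate}
\end{lemma}
\begin{proof}
	There are finitely many graphs on $[n]$, so the first claim follows from Kőnig's lemma.
	For the second, replace the inputs of all processes that $i$ has not heard of by~$x_i$.
	This does not change the decision of~$i$, and (Validity) applies to the new execution.
\end{proof}

\subsection{Lower bound for two roots}

We first refute the natural guess in the smallest case.
An isolated pair of processes must agree closely as long as the rest of the system could decide a value far from both of theirs.
But a pair that always agrees closely can itself be steered to many different values.
Two pairs can therefore impose this obligation on each other in turn, until no time is left to meet it.

\begin{theorem}\label{thm:two}
	For $n=6$ and $d=1$, the $(2,1/6)$-set consensus problem is unsolvable in the adversary of all $2$-rooted graphs.
\end{theorem}
\begin{proof}
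	Suppose that an algorithm solves it, and let $\varepsilon=1/6$.
	Give input $0$ to the odd processes and input $1$ to the even ones, and take $T$ from Lemma~\ref{lem:basic}.
	Let $G$ consist of the self-loops and the edges $(1,3)$, $(1,5)$, $(2,4)$, $(2,6)$.
	The \emph{pairs} are $\{3,4\}$ and $\{5,6\}$.

	For $0\leq t\leq T$, a \emph{$t$-run} of a pair $P$ consists of $t$ rounds with graph $G$, followed by $T-t$ rounds in which the members of $P$ hear nobody outside $P$ and at least one of them hears the other.
	A $t$-run determines the states of both members after round~$T$.
	Both have decided by then, since the run can be completed to a $2$-rooted execution.
	Call $P$ \emph{$t$-close} if their decisions differ by at most $\varepsilon$ in every $t$-run.
	By Lemma~\ref{lem:basic}, the decisions in the $T$-run are $0$ and $1$, so no pair is $T$-close.
	We obtain a contradiction by showing inductively that both pairs are $t$-close for all $t\leq T$.

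	\medskip\noindent\emph{Base case.}
	Suppose a $0$-run of $P$ has decisions $u,v$ with $|u-v|>\varepsilon$.
	Some $w\in\{0,1/2,1\}$ is at distance more than $\varepsilon$ from both.
	Give input $w$ to the other four processes and let them hear exactly each other forever.
	After round $T$, let the members of $P$ hear each other.
	This execution is $2$-rooted and has the decisions $u$, $v$, and~$w$, which violates (Cluster Agreement).

	\medskip\noindent\emph{Induction step.}
	Let $P$ be $t$-close with $t<T$, and let $Q$ be the other pair.
	Any two $t$-runs of $P$ are joined by a chain of $t$-runs in which consecutive runs are indistinguishable to a member of~$P$.
	This is the classical lossy-link argument, by induction on the number of rounds after round~$t$.
	The three one-round extensions of a run form such a chain.
	Moreover, two runs that a member cannot distinguish remain so if that member next hears only itself.

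	If the odd member of $P$ hears only itself after round $t$, it decides~$0$.
	Likewise, the even member can be made to decide~$1$.
	Since $P$ is $t$-close, a chain between these two runs contains a decision $w_0\in[5/12,7/12]$.

	Now suppose a $(t+1)$-run of $Q$ has decisions $u,v$ with $|u-v|>\varepsilon$.
	The values $0,w_0,1$ are more than $2\varepsilon$ apart, so one of them, say $w$, is at distance more than $\varepsilon$ from both $u$ and~$v$.
	Execute the run of $Q$ together with a $t$-run of $P$ in which $w$ is decided, and let processes $1$ and $2$ hear everybody from round $t+1$ on.
	The two runs are compatible, because $Q$ only receives states that $1$ and $2$ had by the end of round~$t$.
	The graph of round $t+1$ has a root in $P$, and in rounds $t+2,\dots,T$ everybody is reachable from one member of $P$ and one of~$Q$.
	The execution is thus $2$-rooted and has the decisions $u,v,w$, a contradiction.
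	Hence $Q$ is $(t+1)$-close.
\end{proof}

\section{The Rank Algorithm}\label{sec:algo}

Consider first a simple rule for $k$-broadcastable adversaries.
Processes collect sets of values.
A process that learns nothing new in a round decides a value determined by its set, and a process that hears a decision adopts it.
Whoever learns nothing new has the same set as a member of the broadcasting set, so each round creates at most $k$ new decisions.
The trouble is that a set can grow $n-1$ times.

Subspace consensus removes this dependence on~$n$.
If all values lie in a linear space of dimension $k$, then the \emph{span} of the values known to a process can grow only $k-1$ times.
Two issues remain.
After finitely many rounds the values are only close to such a space, so we measure rank by singular values.
Also, a process must turn a subspace into a valid decision in a continuous way.
For this we average coefficient vectors in $\IR^n$ instead of the inputs, and use the diagonal of the orthogonal projection onto the subspace (its leverage scores) as weights.

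Let $0<\varepsilon\leq1$ and set
\[
	\tau_j=n^{-1/2}(\varepsilon/2)^{j-1}
	\qquad\text{and}\qquad
	T_0=\left\lceil (k+1)\,n^2\ln\!\big(n(2/\varepsilon)^k\big)\right\rceil\enspace.
\]
Process $i$ starts with the standard basis vector $z_i(0)=e_i\in\IR^n$ and runs the equal neighbor algorithm for $T_0$ rounds.
Write $z_i=z_i(T_0)$, which is a probability vector.

For $S\subseteq[n]$, let $Z_S$ be the matrix with columns $z_i$ for $i\in S$.
Let $\sigma_1(S)\geq\sigma_2(S)\geq\cdots$ be its singular values, continued by zeros.
They do not decrease when $S$ grows.
If $\sigma_j(S)>0$, let $\Pi_j(S)$ be the orthogonal projection onto the span of the first $j$ left singular vectors of $Z_S$, with ties broken by a fixed rule.
Define
\begin{equation}\label{eq:rep}
	Y_j(S)=\frac1j\sum_{l=1}^n\big(\Pi_j(S)\big)_{ll}\;x_l\enspace.
\end{equation}
Algorithm~\ref{alg:rank} gives the details.
Every message also carries all inputs $x_l$ and all final vectors $z_l$ known to its sender.

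\begin{algorithm}[ht]
	\begin{algorithmic}[1]
		\STATE $z_i(0)\gets e_i$
		\FOR{$t=1,\dots,T_0$}
		\STATE send $z_i(t-1)$ and let $z_i(t)$ be the mean of the received vectors
		\ENDFOR
		\STATE $S_i\gets\{i\}$
		\FOR{step $j=1,\dots,k-1$ (one round each)}
		\STATE send the decision if there is one, and $S_i$ otherwise
		\IF{undecided and a decision is received}
		\STATE decide a received decision
		\ELSIF{undecided}
		\STATE $S_i\gets$ the union of the received sets
		\STATE \textbf{if} $\sigma_{j+1}(S_i)<\tau_{j+1}$ \textbf{then} decide $Y_j(S_i)$
		\ENDIF
		\ENDFOR
		\STATE \textbf{if} undecided \textbf{then} decide $Y_k(S_i)$
	\end{algorithmic}
	\caption{Rank algorithm for process $i$}
	\label{alg:rank}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Upper Bound on the Number of Clusters}\label{sec:upper}

\begin{theorem}\label{thm:upper}
	Let $n,d,k\geq1$ and $0<\varepsilon\leq1$.
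	Algorithm~\ref{alg:rank} solves $(k^2-k+1,\varepsilon)$-set consensus in every $k$-broadcastable oblivious message adversary, in $O(k^2n^2\log(2n/\varepsilon))$ rounds.
\end{theorem}

The proof uses two lemmas.
The first is a finite-time form of the convergence theorem of~\cite{FN26} for the equal neighbor algorithm.
We make no attempt to optimize the number of rounds.

\begin{lemma}\label{lem:rank}
	In a $k$-broadcastable oblivious message adversary, $\sigma_{k+1}([n])\leq\tau_{k+1}$.
\end{lemma}
\begin{proof}
	We may assume $n>k$.
	Let $D(t)$ be the maximum of $\lVert z_{i_0}(t)\wedge\dots\wedge z_{i_k}(t)\rVert$ over all $i_0,\dots,i_k\in[n]$.
	Then $D(0)=1$.
	Fix $i_0,\dots,i_k$ and draw $J_a$ uniformly from $\In_{i_a}(t)$, independently for $0\leq a\leq k$.
	By multilinearity,
	\[
		z_{i_0}(t)\wedge\dots\wedge z_{i_k}(t)
		=\mathbb{E}\big[z_{J_0}(t-1)\wedge\dots\wedge z_{J_k}(t-1)\big]\enspace.
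	\]
	Two of the $k+1$ in-neighborhoods contain the same member of the broadcasting set.
	With probability at least $n^{-2}$ it is drawn from both, and then the product is zero.
	Hence $D(t)\leq(1-n^{-2})D(t-1)$.

	By the Cauchy--Binet formula, the sum of $\lVert z_{i_0}\wedge\dots\wedge z_{i_k}\rVert^2$ over $i_0<\dots<i_k$ is the elementary symmetric polynomial of degree $k+1$ in the squared singular values of $Z_{[n]}$.
	Thus $\sigma_{k+1}([n])^{2(k+1)}\leq n^{k+1}D(T_0)^2$, and
	\[
		\sigma_{k+1}([n])\leq\sqrt n\,\exp\left(-\frac{T_0}{(k+1)n^2}\right)\leq n^{-1/2}(\varepsilon/2)^k=\tau_{k+1}\enspace.\qedhere
	\]
\end{proof}

The second lemma says that the point in~\eqref{eq:rep} hardly moves if $S$ grows without gaining rank.
Its first step is a standard perturbation bound for singular subspaces, cf.~\cite{Wed72}.

\begin{lemma}\label{lem:stable}
	Let $S\subseteq S'\subseteq[n]$ with $\sigma_j(S)\geq\tau_j$ and $\sigma_{j+1}(S')\leq\tau_{j+1}$.
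	Then $\lVert Y_j(S)-Y_j(S')\rVert\leq\varepsilon/2$.
\end{lemma}
\begin{proof}
	Write $\Pi=\Pi_j(S)$ and $\Pi'=\Pi_j(S')$.
	A unit vector $u$ in the range of $\Pi$ has the form $Z_Sa$ with $\lVert a\rVert\leq1/\tau_j$.
	After padding $a$ with zeros, $u=Z_{S'}a$.
	The operator norm of $(I-\Pi')Z_{S'}$ is $\sigma_{j+1}(S')$, so $\lVert(I-\Pi')u\rVert\leq\tau_{j+1}/\tau_j=\varepsilon/2$.
	For the Frobenius norm this gives
	\[
		\lVert\Pi-\Pi'\rVert_F^2=2j-2\operatorname{tr}(\Pi\Pi')=2\lVert(I-\Pi')\Pi\rVert_F^2\leq2j(\varepsilon/2)^2\enspace.
	\]
	The symmetric matrix $\Pi-\Pi'$ has rank at most $2j$.
	By the Cauchy--Schwarz inequality, the absolute values of its eigenvalues sum to at most $j\varepsilon$, and hence so do those of its diagonal entries.
	The two weight vectors in~\eqref{eq:rep} are therefore probability vectors at total variation distance at most $\varepsilon/2$.
	The claim follows since the inputs have diameter at most~$1$.
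\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
	Regard the last line of the algorithm as step~$k$.
	A process $i$ that is undecided at the start of step $j$ has $\sigma_j(S_i)\geq\tau_j$.
	For $j=1$ this holds because a probability vector has norm at least $n^{-1/2}$.
	For $j>1$ it holds because $i$ did not decide in step $j-1$.
	In particular, all points $Y_j(S_i)$ used by the algorithm are defined.

	The diagonal of an orthogonal projection of rank $j$ is non-negative and sums to $j$, which gives (Validity).
	The range of $\Pi_j(S_i)$ lies in the column space of $Z_{S_i}$.
	So $x_l$ has positive weight in $Y_j(S_i)$ only if $z_h$ has a non-zero $l$-th coordinate for some $h\in S_i$.
	In that case $x_l$ has been forwarded to $h$ and then to~$i$.
	Hence $i$ can compute its decision.
	(Termination) holds after $T_0+k-1$ rounds.

	For (Cluster Agreement) we can ignore adopted decisions.
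	Suppose that $i$ decides $Y_j(S_i)$ in a step $j<k$.
	It heard a member $h$ of that round's broadcasting set, and $h$ was undecided at the start of the step.
	The set $S$ sent by $h$ satisfies $S\subseteq S_i$ and $\sigma_j(S)\geq\tau_j$.
	By Lemma~\ref{lem:stable}, the decision of $i$ is within $\varepsilon/2$ of $Y_j(S)$, a point that depends only on $h$ and~$j$.
	The decisions created in step $j$ thus lie in $k$ balls of radius $\varepsilon/2$.

	By Lemmas~\ref{lem:rank} and~\ref{lem:stable} with $S'=[n]$, every decision created in step $k$ is within $\varepsilon/2$ of $Y_k([n])$.
	In total, $k(k-1)+1$ balls of radius $\varepsilon/2$ cover all decisions.
\end{proof}

\begin{corollary}\label{cor:upper}
	Let $0<\varepsilon\leq1$.
	The $(k^2-k+1,\varepsilon)$-set consensus problem is solvable in every $k$-rooted oblivious message adversary, in $O(k^2n^3\log(2n/\varepsilon))$ rounds.
	With $k=\lfloor n/(n-f)\rfloor$, it is also solvable in asynchronous message passing with reliable channels and at most $f<n$ crashes, where only correct processes have to decide.
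\end{corollary}
\begin{proof}
	The first claim follows from Theorems~\ref{thm:relay} and~\ref{thm:upper}.
	For the second, let each process wait in each round for $n-f$ messages of that round, including its own.
	Set $\In_i(t)=[n]$ if $i$ does not complete round~$t$.
	Every state that is reached agrees with the corresponding state in the execution with these graphs.
	Each source component has at least $n-f$ members, so the graphs are $k$-rooted.
\end{proof}

\subsection{Lower Bound on the Number of Clusters}\label{sec:lower}

Algorithm~\ref{alg:rank} looks wasteful, since it spends $k$ new clusters on every rank below~$k$.
Our second main result is that, for prime $k$, at most one of its clusters can be saved.

\begin{theorem}\label{thm:lower}
	Let $p$ be a prime and $1\leq m<p(p-1)$.
	There exist $n$, $d$, and $\varepsilon>0$ such that $(m,\varepsilon)$-set consensus in $\IR^d$ is unsolvable in the adversary of all $p$-broadcastable graphs on $n$ processes.
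\end{theorem}

The proof has four ingredients.
Lemma~\ref{lem:sim} turns a continuous family of schedules into executions on which decisions are locally constant.
Lemma~\ref{lem:arc} provides inputs on circles such that even a long arc keeps the origin out of its convex hull.
Lemma~\ref{lem:family} builds a family of schedules from $p-1$ regular $p$-gons on such a circle.
Lemma~\ref{lem:euler} shows that a continuous choice of $m$ clusters of non-zero vectors forces a cohomology class to vanish.

\paragraph*{From schedules to executions}

Let $N\subseteq\IR^d$ be a non-empty finite set of diameter at most~$1$.
Let $\Types$ be the set of its non-empty subsets, which we call \emph{types}.

\begin{definition}[Schedule]
	A \emph{$k$-schedule} is a vector $g\in[0,1]^\Types$ such that, for every $a\in(0,1)$, the family $\{A\in\Types\mid g_A>a\}$ is non-empty and has at most $k$ inclusion-minimal members.
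	We write $\Sigma_k\subseteq\IR^\Types$ for the space of $k$-schedules.
\end{definition}

Intuitively, $g_A$ is the time until which some processes have seen only inputs from~$A$.
The point of the next lemma is that $n$ does not depend on the running time of the algorithm.
We achieve this by letting different processes react to changes of $g$ at different thresholds, so that only a bounded number of them sit on a threshold at once.

\begin{lemma}\label{lem:sim}
	Let $n=|\Types|(|\Types|+1)$ and suppose that $(m,\varepsilon)$-set consensus in $\IR^d$ is solvable in the adversary of all $k$-broadcastable graphs on $[n]$.
	Then there are open sets $U_i\subseteq\Sigma_k$ and locally constant maps $y_i:U_i\to\IR^d$, for $i\in[n]$, such that for every $g\in\Sigma_k$:
	\begin{enumerate}
		\item The set $\{y_i(g)\mid i\in[n],\ g\in U_i\}$ is $(m,\varepsilon)$-clustered.
		\item For every type $A$ with $g_A>1/2$ there is an $i$ with $g\in U_i$ and $y_i(g)\in\conv A$.
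	\end{enumerate}
\end{lemma}
\begin{proof}
	Assign $|\Types|+1$ processes to each type.
	Write $A(i)$ for the type of $i$, and fix an input $x_i\in A(i)$.
	Take $T$ from Lemma~\ref{lem:basic} and set $a_t=t/(2T)$.

	\medskip\noindent\emph{Thresholds.}
	For $0\leq t\leq T$ we define pairwise disjoint finite sets $C_1(t),\dots,C_n(t)\subseteq\IR$, independent of~$g$.
	Let $C_i(0)=\emptyset$.
	Given the sets for $t-1$, let $C$ be their union.
	Choose $\rho(t)>0$ such that distinct points of $C$ are more than $2\rho(t)$ apart, and choose distinct radii $\rho_i(t)\in(0,\rho(t))$.
	The numbers $c\pm\rho_i(t)$, for $c\in C$ and $i\in[n]$, are then pairwise distinct and not in~$C$.
	Choose distinct cutoffs $\beta_i(t)\in(a_{t-1},a_t)$ that avoid these numbers and~$C$.
	Set
	\[
		C_i(t)=C_i(t-1)\cup\{c\pm\rho_i(t)\mid c\in C\}\cup\{\beta_i(t)\}\enspace.
	\]
	For a schedule $g$, let $R(g)=\{g_A\mid A\in\Types\}$.
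	Call process $i$ \emph{$t$-regular at $g$} if $g_{A(i)}>a_t$ and $R(g)\cap C_i(t)=\emptyset$.
	This is an open condition on~$g$.

	\medskip\noindent\emph{Communication graphs.}
	Define $G_t(g)$ as follows.
	A process that is not $t$-regular hears everybody.
	A $t$-regular process $i$ hears itself and those processes $h$ with
	\begin{equation}\label{eq:hear}
		A(h)\subseteq A(i)\,,\qquad g_{A(h)}>\beta_i(t)\,,\qquad \dist\big(R(g),C_h(t-1)\big)>\rho_i(t)\enspace.
	\end{equation}

	We claim that $G_t(g)$ is $k$-broadcastable.
	Each element of $R(g)$ is within $\rho(t)$ of at most one of the sets $C_h(t-1)$.
	So all but at most $|\Types|$ processes $h$ satisfy $\dist(R(g),C_h(t-1))>\rho(t)$, and every type has such a process.
	Choose one for each minimal member of $\{A\mid g_A>a_t\}$.
	This gives between $1$ and $k$ processes.
	The type of a $t$-regular process $i$ contains one of these minimal members, and $a_t>\beta_i(t)$, so $i$ hears the corresponding process.
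	All other processes hear everybody, which proves the claim.

	\medskip\noindent\emph{States of regular processes.}
	Run the algorithm with the graphs $G_1(g),\dots,G_T(g)$.
	We show by induction on $t$ that a process $i$ that is $t$-regular at $g$ has two properties.
	By round $t$ it has heard only of processes with inputs in $A(i)$, and its state after round $t$ is the same for all schedules near~$g$.
	Both are clear for $t=0$.

	Let $t\geq1$.
	By~\eqref{eq:hear} and $C_i(t-1)\subseteq C_i(t)$, every process that $i$ hears in round $t$, including~$i$, is $(t-1)$-regular at $g$ and has a type contained in $A(i)$.
	Since $R(g)$ avoids $C_i(t)$, neither of the two numerical comparisons in~\eqref{eq:hear} is a tie, for any~$h$.
	So $\In_i(t)$ is the same for all schedules near~$g$.
	Both properties now follow from the induction hypothesis.

	Let $U_i$ be the set of schedules at which $i$ is $T$-regular, and let $y_i(g)$ be its decision.
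	The first claim of the lemma is (Cluster Agreement).
	For the second, $R(g)$ meets at most $|\Types|$ of the sets $C_i(T)$, and $a_T=1/2$.
	So some process of type $A$ is $T$-regular, and it decides in $\conv A$ by Lemma~\ref{lem:basic}.
\end{proof}

\paragraph*{Inputs on circles}

From now on fix $p$ and $m$, and set $r=m(p-1)+1$.
Inputs will lie in the Hermitian space
\[
	W=\bigoplus_{j=1}^{p-1}(\IC^r)^{\otimes j}\enspace,
\]
which we identify with $\IR^d$.
For a unit vector $v\in\IC^r$ and an angle $\alpha\geq0$, define
\[
	\gamma(v)=\frac{1}{2\sqrt{p-1}}\big(v,v^{\otimes2},\dots,v^{\otimes(p-1)}\big)
	\qquad\text{and}\qquad
	I(v,\alpha)=\big\{\gamma(e^{\mathrm{i}\theta}v)\;\big|\;|\theta|\leq\alpha\big\}\enspace.
\]
All points $\gamma(v)$ have norm $1/2$, so the image of $\gamma$ has diameter at most~$1$.
If $v$ spans the complex line $\ell$, then the arc $I(v,\alpha)$ lies in the subspace $\V_\ell=\bigoplus_{j=1}^{p-1}\ell^{\otimes j}$ of~$W$.
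It is an arc of the trigonometric moment curve.
The next lemma is a weak form of a known property of that curve~\cite{GS00,ABF20}, and we include a short proof.

\begin{lemma}\label{lem:arc}
	There is an $\eta>0$ such that, for all unit vectors $v$, every point of $\conv I\big(v,(p-2)\pi/p\big)$ has norm at least~$4\eta$.
\end{lemma}
\begin{proof}
	Unitary maps of $\IC^r$ induce isometries of $W$, so it suffices to consider one~$v$.
	By compactness we only have to exclude the origin.
	If the origin is in the convex hull, then after shifting angles by $\pi$ there is a probability measure $\nu$ on $J=[2\pi/p,\,2\pi-2\pi/p]$ with $\int e^{\mathrm{i}j\theta}\,d\nu=0$ for $1\leq j\leq p-1$.
	Consider
	\[
		f(\theta)=\Big(\cos\frac\pi p-\cos\theta\Big)\prod_{h=1}^{p-2}\Big(1-\cos\Big(\theta-\frac{(2h+1)\pi}{p}\Big)\Big)\enspace.
	\]
	This trigonometric polynomial has degree $p-1$, is non-negative on $[\pi/p,\,2\pi-\pi/p]$, and vanishes exactly at the odd multiples of $\pi/p$.
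	Its constant term equals its average over these $p$ equally spaced zeros, and so is~$0$.
	Hence $f(\theta)+f(\theta+\pi/p)$ has $\nu$-integral~$0$.
	But on $J$ both summands are non-negative, and they never vanish together.
	This is a contradiction.
\end{proof}

Fix such an $\eta$.
Let $N$ be a finite subset of the image of $\gamma$ that is within distance $\eta$ of every point of that image.
Types and schedules now refer to this~$N$.

\paragraph*{A family of schedules}

Let $X=\IC P^{r-1}$ be the space of complex lines in $\IC^r$.
Define
\[
	B=\Big\{(\ell,u_1,\dots,u_{p-1})\;\Big|\;\ell\in X,\ u_s\in\ell^{\otimes p},\ \textstyle\sum_s\lVert u_s\rVert^2=1\Big\}\enspace,
\]
and let $\psi:B\to X$ be the projection to~$\ell$.
A non-zero $u_s$ determines a regular $p$-gon, consisting of the unit vectors $v\in\ell$ with $v^{\otimes p}=u_s/\lVert u_s\rVert$.
We read a point of $B$ as an execution with $p-1$ phases.
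Phase $s$ has length $\lVert u_s\rVert^2$, and its $p$ broadcasters sit at the vertices of the $s$-th polygon.
A new broadcaster has listened to the nearest old one, so the arc it knows widens by $\pi/p$ on either side per phase.
After $p-1$ phases, Lemma~\ref{lem:arc} still applies.

\begin{lemma}\label{lem:family}
	There is a continuous map $g:B\to\Sigma_p$ with the following property.
	For every $b\in B$ there is a type $A$ with $g_A(b)>1/2$ such that the orthogonal projection of every point of $\conv A$ to $\V_{\psi(b)}$ has norm greater than~$2\eta$.
\end{lemma}
\begin{proof}
	Let $\tilde B$ be the compact space of tuples $(\ell,\lambda,v_1,\dots,v_{p-1})$, where $\ell\in X$, $\lambda\in\IR^{p-1}$ is a probability vector, and the $v_s$ are unit vectors in~$\ell$.
	Setting $u_s=\sqrt{\lambda_s}\,v_s^{\otimes p}$ gives a continuous surjection $\tilde B\to B$.
	It is a quotient map, since both spaces are compact Hausdorff.

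	For a point of $\tilde B$, and for $1\leq s\leq p-1$ and $0\leq h<p$, set
	\[
		\Lambda_s=\lambda_1+\dots+\lambda_s
		\qquad\text{and}\qquad
		I_{s,h}=I\big(e^{2\pi\mathrm{i}h/p}v_s,\ (s-1)\pi/p\big)\enspace.
	\]
	Every unit vector of $\ell$ is within angle $\pi/p$ of a vertex of any regular $p$-gon in~$\ell$.
	Therefore
	\begin{equation}\label{eq:nested}
		\text{for } s'<s,\text{ every arc } I_{s,h} \text{ contains some arc } I_{s',h'}\enspace.
	\end{equation}
	For a type $A$ and an arc $I$, define
	\[
		D_A(I)=\max\big\{0,\ \dist(I,N\setminus A)/\eta-1\big\}
		\qquad\text{and}\qquad
		g_A=\max_{s,h}\,\min\big\{\Lambda_s,\,D_A(I_{s,h})\big\}\enspace.
	\]

	\medskip\noindent\emph{Continuity on $B$.}
	Each $g_A$ is a continuous map $\tilde B\to[0,1]$.
	The terms with $\lambda_s=0$ can be omitted from the maximum.
	Indeed, such a term is $0$ if $\Lambda_s=0$.
	Otherwise $\Lambda_s=\Lambda_{s'}$ for some $s'<s$ with $\lambda_{s'}>0$, and by~\eqref{eq:nested} a term with index $s'$ is at least as large.
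	The maximum of the remaining terms depends only on $\lambda$ and on the polygons of the non-zero~$u_s$.
	So $g_A$ descends to a continuous map on~$B$.

	\medskip\noindent\emph{Schedule property.}
	Let $a\in(0,1)$, and let $N(I,a)$ be the set of points of $N$ at distance at most $(1+a)\eta$ from~$I$.
	This set is non-empty, and $D_A(I)>a$ holds if and only if $A\supseteq N(I,a)$.
	Let $s$ be the least index with $\Lambda_s>a$.
	By~\eqref{eq:nested}, we have $g_A>a$ if and only if $A$ contains one of the $p$ sets $N(I_{s,h},a)$.
	Hence $g$ is a $p$-schedule.

	\medskip\noindent\emph{A type away from the origin.}
	Take $a=1/2$ and $A=N(I_{s,0},1/2)$, with $s$ as above.
	Every point of $\conv A$ is within $3\eta/2$ of a point of $\conv I_{s,0}\subseteq\V_\ell$.
	The latter has norm at least $4\eta$ by Lemma~\ref{lem:arc}, because $s\leq p-1$.
	So the projection has norm at least $5\eta/2$.
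\end{proof}

\paragraph*{Clusters and the Euler class}

We use \v{C}ech cohomology with integer coefficients, which agrees with singular cohomology on manifolds.
We need three standard facts about metrizable spaces~\cite{Spa66,Bre97}.
\begin{description}
	\item[(Tautness)] A class that vanishes on a closed subset vanishes on an open neighborhood of it.
	\item[(Product)] If two classes vanish on open sets $U$ and $U'$, respectively, then their product vanishes on $U\cup U'$.
	\item[(Transfer)] If the pullback of a class to a $q$-sheeted covering vanishes, then $q$ times the class vanishes.
\end{description}
We also use the Gysin sequence~\cite{MS74}.
For the unit sphere bundle of a complex vector bundle over $X$, the kernel of the pullback from $H^*(X)$ is the ideal generated by the Euler class.

The spaces $\V_\ell$ form a complex vector bundle $\V$ over~$X$.
Let $\chi$ be its Euler class.
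Let $\mathcal{M}$ be the space of pairs $(\ell,\mu)$, where $\ell\in X$ and $\mu$ is a Borel probability measure on the unit sphere of~$\V_\ell$.
We view $\mu$ as a measure on the unit sphere of $W$, with the weak topology.
Then $\mathcal{M}$ is compact and metrizable.

A continuous choice of one unit vector makes the Euler class vanish.
The next lemma extends this to $m$ clusters of unit vectors.
Its proof filters $\mathcal{M}$ by the number of atoms, as is usual for barycenter spaces~\cite{KK11}.

\begin{lemma}\label{lem:euler}
	There is a $\delta>0$ with the following property.
	If $b\mapsto(\psi(b),\mu_b)$ is a continuous map $B\to\mathcal{M}$ and the support of every $\mu_b$ is $(m,\delta)$-clustered, then $\psi^*(m!\,\chi^m)=0$.
\end{lemma}
\begin{proof}
	We also write $\chi$ for its pullback to~$\mathcal{M}$.
	Let $\K_q\subseteq\mathcal{M}$ be the closed set on which the support of $\mu$ has at most $q$ points, so that $\K_0=\emptyset$.

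	Let $E_q$ be the space of triples $(\ell,\mu,w)$ with $(\ell,\mu)\in\K_q\setminus\K_{q-1}$ and $w$ an atom of~$\mu$.
	It is a $q$-sheeted covering of $\K_q\setminus\K_{q-1}$.
	To see this, take disjoint open balls around the $q$ atoms of~$\mu$.
	Every nearby element of $\K_q$ gives positive mass to each ball.
	It thus has exactly one atom in each, and this atom varies continuously.

	The map $E_q\to X$ factors through the unit sphere bundle of $\V$ by $(\ell,\mu,w)\mapsto(\ell,w)$.
	So $\chi$ vanishes on~$E_q$.
	By (Transfer), $q\chi$ vanishes on $\K_q\setminus\K_{q-1}$, which is open in~$\K_q$.

	It follows by induction that $q!\,\chi^q$ vanishes on~$\K_q$.
	We have just shown this for $q=1$.
	If $(q-1)!\,\chi^{q-1}$ vanishes on $\K_{q-1}$, then by (Tautness) it vanishes on an open neighborhood of $\K_{q-1}$ in $\K_q$, and (Product) gives the claim for~$q$.

	By (Tautness) again, $m!\,\chi^m$ vanishes on an open neighborhood $U$ of $\K_m$ in~$\mathcal{M}$.
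	For small enough $\delta$, the set $U$ contains all pairs whose measure has $(m,\delta)$-clustered support.
	Otherwise, letting $\delta\to0$ would give a sequence in the compact set $\mathcal{M}\setminus U$ with an accumulation point in~$\K_m$.
	For such a $\delta$, the map $\psi$ factors through $U$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
	Take $d$, $\eta$, $N$, and $\delta$ as above.
	They depend only on $p$ and~$m$.
	Set $n=|\Types|(|\Types|+1)$ and $\varepsilon=\eta\delta$, and suppose that $(m,\varepsilon)$-set consensus is solvable.
	Take $U_i$ and $y_i$ from Lemma~\ref{lem:sim} with $k=p$, and $g$ from Lemma~\ref{lem:family}.

	\medskip\noindent\emph{From decisions to measures.}
	For $b\in B$ with $g(b)\in U_i$, let $w_i(b)$ be the orthogonal projection of $y_i(g(b))$ to $\V_{\psi(b)}$.
	The map $w_i$ is continuous, so
	\[
		O_i=\big\{b\in B\;\big|\;g(b)\in U_i\text{ and }\lVert w_i(b)\rVert>2\eta\big\}
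	\]
	is open.
	By Lemma~\ref{lem:family} and the second claim of Lemma~\ref{lem:sim}, the sets $O_i$ cover~$B$.
	Let $(\varphi_i)$ be a partition of unity subordinate to this cover.
	Let $\mu_b$ be the measure that places mass $\varphi_i(b)$ at $w_i(b)/\lVert w_i(b)\rVert$ for each $i$ with $b\in O_i$.
	It depends continuously on~$b$.

	Orthogonal projection does not increase distances, and normalization is $(1/\eta)$-Lipschitz on vectors of norm greater than~$2\eta$.
	By the first claim of Lemma~\ref{lem:sim}, the support of $\mu_b$ is therefore $(m,\delta)$-clustered.
	Lemma~\ref{lem:euler} gives $\psi^*(m!\,\chi^m)=0$.

	\medskip\noindent\emph{Divisibility.}
	Let $\mathcal{L}$ be the tautological line bundle over $X$ and $\xi$ its first Chern class, so that $H^*(X)=\IZ[\xi]/(\xi^r)$.
	Since $\V=\bigoplus_{j=1}^{p-1}\mathcal{L}^{\otimes j}$, we have $\chi=(p-1)!\,\xi^{p-1}$.
	By the choice of~$r$,
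	\[
		m!\,\chi^m=m!\,\big((p-1)!\big)^m\,\xi^{r-1}\enspace.
	\]
	The space $B$ is the unit sphere bundle of the sum of $p-1$ copies of $\mathcal{L}^{\otimes p}$.
	By the Gysin sequence, the kernel of $\psi^*$ is generated by $(p\xi)^{p-1}$.
	As $\xi^{r-1}$ generates $H^{2r-2}(X)\cong\IZ$, the number $m!\,((p-1)!)^m$ is divisible by $p^{p-1}$.
	Since $p$ is prime,
	\[
		p^{p-1}\ \text{ divides }\ m!\enspace.
	\]
	But for $m<p(p-1)$, the exponent of $p$ in $m!$ is $\lfloor m/p\rfloor\leq p-2$.
	This is a contradiction.
\end{proof}

Combining the bounds, we obtain:

\begin{corollary}[Number of Clusters in $k$-Rooted Networks]\label{cor:main}
	Let $k\geq2$ and let $p$ be the largest prime with $p\leq k$.
	Then
	\[
		\max\{k+1,\ p(p-1)\}\;\leq\;m^*(k)\;\leq\;k(k-1)+1\enspace.
	\]
	In particular, $m^*(2)=3$, and $m^*(k)\in\{k^2-k,\,k^2-k+1\}$ for every prime~$k$.
	Moreover, $m^*(k)=k^2-O(k^{1.525})$.
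\end{corollary}
\begin{proof}
	The upper bound is Corollary~\ref{cor:upper}.
	Every $p$-broadcastable graph is $k$-rooted, so Theorem~\ref{thm:lower} gives $m^*(k)\geq p(p-1)$.
	For $k\geq3$ we have $p\geq3$, and $p>k/2$ by Bertrand's postulate, so $p(p-1)>k$.
	For $k=2$, the bound $k+1$ is Theorem~\ref{thm:two}.
	The last claim follows from the theorem of Baker, Harman, and Pintz~\cite{BHP01} that $[k-k^{0.525},k]$ contains a prime for all large~$k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A bound on the number of roots lets processes decide near a bounded number of points, whatever the size of the system, the dimension, and the precision.
Subspace consensus is what makes our algorithm possible, since it limits how often the relevant knowledge of a process can grow.
The number of points is not the number $k$ of parts into which the network can split, but asymptotically its square.

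Some gaps remain.
For odd primes $k$ we have not decided between $k^2-k$ and $k^2-k+1$, the first case being $m^*(3)\in\{6,7\}$.
For composite $k$ the gap is wider.
The exact value might depend on the arithmetic of $k$, as the optimal name space for renaming depends on that of~$n$~\cite{CR10,CR12}.
Theorem~\ref{thm:lower} uses a very large dimension and number of processes, and we do not know whether scalar inputs already force quadratically many clusters.
Finally, Algorithm~\ref{alg:rank} uses identifiers and long messages, and it would be useful to know which bounds can be reached without them.

\begin{thebibliography}{99}

\bibitem{ABF20}
H.~Adams, J.~Bush, and F.~Frick.
Metric thickenings, Borsuk--Ulam theorems, and orbitopes.
\emph{Mathematika}, 66(1), 2020.

\bibitem{AR26}
A.~Albert and S.~Rajsbaum.
Solving approximate agreement on continuous and discrete spaces.
arXiv:2606.23260, 2026.

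\bibitem{BHP01}
R.~C. Baker, G.~Harman, and J.~Pintz.
The difference between consecutive primes, II.
\emph{Proc. London Math. Soc.}, 83(3), 2001.

\bibitem{BMS26}
Z.~Berber Aab, D.~Melnyk, and S.~Schmid.
New contraction bounds for multidimensional asymptotic consensus in dynamic networks.
arXiv:2610.11805, 2026.

\bibitem{BRS11}
M.~Biely, P.~Robinson, and U.~Schmid.
Solving $k$-set agreement with stable skeleton graphs.
arXiv:1102.4423, 2011.

\bibitem{BRSSW18}
M.~Biely, P.~Robinson, U.~Schmid, M.~Schwarz, and K.~Winkler.
Gracefully degrading consensus and $k$-set agreement in directed dynamic networks.
\emph{Theoret. Comput. Sci.}, 726, 2018.

\bibitem{BG93}
E.~Borowsky and E.~Gafni.
Generalized FLP impossibility result for $t$-resilient asynchronous computations.
In \emph{STOC}, 1993.

\bibitem{Bre97}
G.~E. Bredon.
\emph{Sheaf Theory}.
Springer, second edition, 1997.

\bibitem{CR10}
A.~Casta\~neda and S.~Rajsbaum.
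New combinatorial topology bounds for renaming: the lower bound.
\emph{Distrib. Comput.}, 22(5--6), 2010.

\bibitem{CR12}
A.~Casta\~neda and S.~Rajsbaum.
New combinatorial topology bounds for renaming: the upper bound.
\emph{J. ACM}, 59(1), 2012.

\bibitem{CBFN15}
B.~Charron-Bost, M.~Függer, and T.~Nowak.
Approximate consensus in highly dynamic networks: the role of averaging algorithms.
In \emph{ICALP}, 2015.

\bibitem{CBFN16}
B.~Charron-Bost, M.~Függer, and T.~Nowak.
Fast, robust, quantizable approximate consensus.
In \emph{ICALP}, 2016.

\bibitem{CS09}
B.~Charron-Bost and A.~Schiper.
The Heard-Of model: computing in distributed systems with benign faults.
\emph{Distrib. Comput.}, 22(1), 2009.

\bibitem{Cha93}
S.~Chaudhuri.
More choices allow more faults: set consensus problems in totally asynchronous systems.
\emph{Inform. and Comput.}, 105(1), 1993.

\bibitem{DLPSW86}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl.
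Reaching approximate agreement in the presence of faults.
\emph{J. ACM}, 33(3), 1986.

\bibitem{EHS23}
A.~El-Hayek, M.~Henzinger, and S.~Schmid.
Asymptotically tight bounds on the time complexity of broadcast and its variants in dynamic networks.
In \emph{ITCS}, 2023. Theorem~4.10 in arXiv:2211.10151.

\bibitem{FN18}
M.~Függer and T.~Nowak.
Fast multidimensional asymptotic and approximate consensus.
In \emph{DISC}, 2018.

\bibitem{FN26}
M.~Függer and T.~Nowak.
Asymptotic subspace consensus in dynamic networks.
arXiv:2602.19121, 2026.

\bibitem{FNS21}
M.~Függer, T.~Nowak, and M.~Schwarz.
Tight bounds for asymptotic and approximate consensus.
\emph{J. ACM}, 68(6), 2021.

\bibitem{GS00}
A.~D. Gilbert and C.~J. Smyth.
Zero-mean cosine polynomials which are non-negative for as long as possible.
\emph{J. London Math. Soc.}, 62(2), 2000.

\bibitem{HS99}
M.~Herlihy and N.~Shavit.
The topological structure of asynchronous computability.
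\emph{J. ACM}, 46(6), 1999.

\bibitem{KK11}
S.~Kallel and R.~Karoui.
Symmetric joins and weighted barycenters.
\emph{Adv. Nonlinear Stud.}, 11(1), 2011.

\bibitem{MHVG15}
H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg.
Multidimensional agreement in Byzantine systems.
\emph{Distrib. Comput.}, 28(6), 2015.

\bibitem{MS74}
J.~W. Milnor and J.~D. Stasheff.
\emph{Characteristic Classes}.
Princeton University Press, 1974.

\bibitem{RV26}
J.~Rybicki and Y.~Verbitsky.
Solvability of approximate agreement on graphs and simplicial complexes.
arXiv:2606.24666, 2026.

\bibitem{SZ00}
M.~Saks and F.~Zaharoglou.
Wait-free $k$-set agreement is impossible: the topology of public knowledge.
\emph{SIAM J. Comput.}, 29(5), 2000.

\bibitem{SW89}
N.~Santoro and P.~Widmayer.
Time is not a healer.
In \emph{STACS}, 1989.

\bibitem{SC20}
A.~Shimi and A.~Casta\~neda.
$K$-set agreement bounds in round-based models through combinatorial topology.
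In \emph{PODC}, 2020. arXiv:2003.02869.

\bibitem{Spa66}
E.~H. Spanier.
\emph{Algebraic Topology}.
McGraw-Hill, 1966.

\bibitem{Wed72}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
\emph{BIT}, 12, 1972.

\end{thebibliography}

\end{document}
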